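# THE EXACT REACH OF STITCH2-FWL: SEPARABILITY AND TWISTS AT TWO-VERTEX INTERFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stitch2-FWL confines pair refinement to the pieces of the block–cut and SPQR decompositions. It is known to decide isomorphism between two graphs whose colored rigid skeletons are all separable and Schurian. We determine exactly which finite simple unlabelled graphs it identifies, against arbitrary opponents and with the algorithm unchanged. Separability is necessary and Schurity is not. Its place is taken by a transitivity condition on the orientations of two-vertex interfaces. Under an explicit enumeration premise, this raises the size certificate for rigid skeletons from thirteen vertices to fifteen, which is optimal. We also prove, with no algebraic hypothesis, that Stitch makes every dense 2-FWL distinction involving a graph in which the virtual edges of each rigid skeleton form a forest. Disjoint triangles already break this guarantee: we give two graphs on 108 vertices that dense 2-FWL separates and that neither Stitch nor its one-hop extension Stitch-Plus separates. This answers the open equivalence question for Stitch-Plus in the negative.

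## 1 INTRODUCTION

When does refinement inside the pieces of a graph determine the whole graph? Dense 2-FWL uses $n^3$ interactions per round. Stitch2-FWL, or *Stitch*, keeps every triple inside a rigid skeleton of the SPQR decomposition and only $4s^2-3s$ triples on an $s$-cycle. It was introduced by Anonymous (2026), which we call the Stitch paper. Theorem 3 of that paper concerns the class $\mathcal C_{\rm SS}$ of graphs whose colored rigid skeletons generate separable and Schurian coherent configurations. For $G,H\in\mathcal C_{\rm SS}$ it gives

$$G\equiv_{\rm St}H\iff G\cong H\iff G\equiv_{\rm D}H, \tag{1}$$

where $\equiv_{\rm St}$ and $\equiv_{\rm D}$ denote Stitch and dense equivalence. The hypothesis is only sufficient, and it is imposed on both graphs.

We replace it by a necessary and sufficient condition on $G$ alone. The earlier proof needs Schurity to align a local map at an arbitrary entry pair. We show that Stitch colors direct the decomposition toward a center, so that every piece recognizes the interface from which it hangs. A local isomorphism must then preserve that interface, and it can go wrong only by swapping two vertices. Whether all such swaps can be undone is decided by one group action per piece.

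Our results, for finite simple unlabelled graphs, are as follows.

1. **The exact class.** Equation (1) holds for every $H$ if and only if $G$ is *separable and absorbing* (Theorem 4). This class strictly contains $\mathcal C_{\rm SS}$.
2. **The whole equivalence relation.** Two graphs are Stitch-equivalent exactly when local exchanges turn one into the other. Under separability, Whitney twists suffice (Theorem 8).
3. **Preservation without identification.** Stitch matches dense 2-FWL at $G$, also on active-pair partitions, if each rigid skeleton of $G$ has acyclic virtual edges or is separable and Schurian (Theorem 9).
4. **A boundary.** Preservation can fail when the virtual edges form disjoint triangles, and Stitch-Plus does not repair the failure (Theorem 14).

## 2 DECOMPOSITION AND INTERFACES

All graphs are finite, simple, undirected and unlabelled unless a coloring is specified.

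**Units.** The *units* of $G$ are its isolated vertices, its bridges, and the vertex sets of the S-skeletons (cycles) and R-skeletons (3-connected graphs) in the reduced SPQR trees of its blocks. A pair of distinct vertices is *virtual* if it lies in two units. The *skeleton* of a unit is its induced subgraph with its virtual pairs added as edges. We use existence and uniqueness of these decompositions (Tutte, 1966; Di Battista & Tamassia, 1996) in the following form.

**(U)** The units are the only family of vertex sets with these three properties.

- They are the bags of a tree decomposition, none contains another, and any two share at most two vertices.
- Every skeleton is $K_1$, $K_2$, a cycle, or a 3-connected graph on at least four vertices.
- No nonedge of $G$ lies in exactly two members whose skeletons are both cycles.

P-nodes are recovered by inserting a bond at each virtual pair that is an edge or lies in three or more units.

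A pair $(a,b)$, possibly with $a=b$, is *active* if it lies in a unit. A *chord* is a pair of distinct nonconsecutive vertices of an S-skeleton, and an S-skeleton with chords is *long*. A chord lies in just one unit and is a nonedge of $G$. Every other active pair of distinct vertices is a *link*. Write $N[v]$ for the set of vertices active with $v$. By the Helly property of subtrees, pairwise active vertices lie in a common unit. The graph $\Gamma$ of active pairs is therefore chordal, and its maximal cliques are the units.

**Peeling.** Start with $L_0=V(G)$, and let $\Gamma_i$ be the subgraph of $\Gamma$ induced by $L_i$. A vertex is *private* if it lies in only one maximal clique of $\Gamma_i$. For a maximal clique $C$, let $X(C)$ be its set of private vertices and put $I(C)=C\setminus X(C)$.

Call $C$ a *cell of time $i$* if $X(C)\ne\varnothing$ and $I(C)$ is empty, a single vertex, or a link. We call $X(C)$ its *interior* and $I(C)$ its *interface*. Obtain $L_{i+1}$ by deleting the interiors of all cells of time $i$. Let $\tau(v)$ be the time at which $v$ is deleted.

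A nonempty clique of $\Gamma$ is *owned* by the cell that first deletes one of its vertices. The *parent* of a cell is the owner of its interface. A cell with empty interface is a *root*.

**Lemma 1 (Peeling).** *Every vertex is deleted. Every unit is a cell, and every other cell is a link or a single vertex. For $x\in X(C)$,*

$$C=\{t\in N[x]:\tau(t)\ge\tau(x)\},\qquad X(C)=\{t\in C:\tau(t)=\tau(x)\}. \tag{2}$$

*A clique has a unique owner and is contained in it. The parent relation makes the cells a tree decomposition of each component, both of $G$ and of $\Gamma$.*

*Proof.* An intact unit is a maximal clique of $\Gamma_i$. It loses a vertex only when it is a cell, and then only its interface remains. Hence every maximal clique of $\Gamma_i$ is a unit, a link or a vertex.

Suppose $L_i\neq\varnothing$. Some maximal clique $C$ is a component of $\Gamma_i$ or a leaf of a clique tree. In the first case $I(C)=\varnothing$. In the second, $I(C)=C\cap C'$ for the neighboring clique $C'$. If this intersection has more than one vertex, both cliques are units and it is a virtual pair, hence a link. So $C$ is a cell, and the process makes progress.

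A private vertex has its maximal clique as its closed neighborhood in $\Gamma_i$. This gives (2) and the statement about owners. Parents have larger times, and $I(C)$ lies in the parent of $C$. The cells containing $v$ thus form a subtree whose top is the cell that deletes $v$. □

Let $W(C)$ be the union of the interiors of $C$ and its descendants. It meets the rest of the graph only through $I(C)$. A pair of distinct active vertices lies in its owner, in the cells having that pair as interface, and in no other cell.

## 3 PAIR REFINEMENT AND THE EXACT CLASS

**The refinement.** For an active pair, $c_0(a,b)$ records equality and adjacency in $G$, and

$$c_{i+1}(a,b)=\Big(c_i(a,b),\ \{\!\{(c_i(a,t),c_i(t,b))\}\!\}_t\Big).$$

The *pivot* $t$ ranges over those vertices of $N[a]\cap N[b]$ for which $a=t=b$ or at least one of $at,tb$ is a link. This is the Stitch selector, in the form of equation (26) of the Stitch paper. The ordered pair of colors contributed by $t$ is its *message*. Dense 2-FWL uses all pairs and all pivots.

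We take the Stitch color $c(a,b)$ to be the whole sequence $(c_i(a,b))_i$, and likewise the dense color $d(a,b)$. Colors are then comparable across all graphs, and "determines" always refers to one function valid in all of them. The *signature* is the multiset of colors, and equivalence means equality of signatures. A refinement *identifies* $G$ if every equivalent graph is isomorphic to $G$.

A coloring is *stable* if the color of a pair determines its multiset of messages. The colorings $c$ and $d$ are stable. By induction on rounds, a stable coloring that determines the initial colors also determines the refined colors.

**Local configurations.** For a cell $C$, let $A_C$ be the set $C$ with all its ordered pairs colored by $c$. Let $\lambda_C$ be the result of dense refinement inside $A_C$, initialized with equality, the pair color and the transposed color. Its classes form a coherent configuration $\mathcal X_C$, and its diagonal classes are the *fibers*. A single value of $\lambda_C$ determines the histogram of $\lambda_C$ and all intersection numbers. Two cells sharing a value are therefore algebraically isomorphic through their common colors.

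A configuration is *separable* if every algebraic isomorphism from it is induced by a bijection of points. It is *Schurian* if its classes are the pair orbits of its color-preserving automorphism group (Evdokimov & Ponomarenko, 2000).

For an R-skeleton $R$, we call $\mathcal X_R$ an *R-configuration*. The Stitch paper additionally marks real and virtual edges. This gives the same configuration, because a pair of distinct vertices of $R$ is virtual exactly when it has more than $|R|$ pivots.

**Definition 2 (The class $\mathcal C_{\rm SA}$).** A cell $C$ is *balanced* if $I(C)=\{a,b\}$ with $a\neq b$ and $\lambda_C(a,b)=\lambda_C(b,a)$. The following notions are defined by induction on time.

- An *orientation at $C$* chooses an ordering of the interface of each chiral child of $C$. We regard it as a set of ordered pairs.
- $C$ is *chiral* if it is balanced and no automorphism of $A_C$ both swaps its interface and fixes some orientation at $C$.
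- $C$ is *absorbing* if its chiral children have distinct interfaces and any two orientations at $C$ are mapped to each other by an automorphism of $A_C$.

A graph lies in $\mathcal C_{\rm SA}$ if all its R-configurations are separable and all its cells are absorbing.

A cell without chiral children has one orientation, the empty one, and is automatically absorbing.

The next fact is due to the Stitch paper (its Appendix G), building on Kiefer & Neuen (2022). Appendix E gives a short proof.

**Proposition 3.** *The dense color of a pair determines whether it is active and, if so, its Stitch color. In particular, $G\equiv_{\rm D}H$ implies $G\equiv_{\rm St}H$.*

## 4 FROM LOCAL REFINEMENT TO GLOBAL EXPRESSIVITY

**Theorem 4 (Exact expressivity theorem).** *For a graph $G$ the following are equivalent.*

*(a) $G\in\mathcal C_{\rm SA}$.*

*(b) Stitch identifies $G$.*

*(c) For every graph $H$, we have $G\equiv_{\rm St}H\iff G\cong H\iff G\equiv_{\rm D}H$.*

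The proof uses three lemmas, proved in Appendices A–C.

**What the colors record.** For a one-vertex tuple $p=(v)$, read $c(p)$ and $\lambda_C(p)$ as diagonal colors. The *type* of a cell $C$ with an ordering $\iota$ of its interface is $\lambda_C(\iota)$. The type of a root is the histogram of $\lambda_C$.

**Lemma 5 (Decoding).**

*(a) The color $c(a,b)$ determines $\tau(a)$, $\tau(b)$ and the* full multiset *of messages $(c(a,t),c(t,b))$ over all $t\in N[a]\cap N[b]$.*

*(b) If $C$ owns $\{a,b\}$, then $c(a,b)$ determines $\lambda_C(a,b)$.*

*(c) For a vertex or ordered link $p$, the color $c(p)$ determines the multiset of types $\lambda_D(p)$ of the cells $D$ with interface $p$. The signature determines the multiset of root types.*

*(d) If $C$ is not an R-skeleton and $\lambda_C(a,b)=\lambda_{C'}(a',b')$, then some isomorphism $A_C\to A_{C'}$ sends $(a,b)$ to $(a',b')$.*

By (a) and (2), every isomorphism $A_C\to A_{C'}$ preserves interior and interface. In particular, a cell is balanced exactly when its interface is a two-point fiber.

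**What the colors miss.** Let $C$ be a cell with at least three vertices. A *substitute* for $A_C$ is a coloring $c'$ of $C^2$ whose local refinement $\lambda'$ satisfies $\lambda'(v,v)=\lambda_C(v,v)$ for all $v\in C$. Then $\lambda'$ and $\lambda_C$ have equal histograms. They also agree on $I(C)^2$, since $I(C)$ is recognized by its colors and has at most two vertices.

By Lemma 5(c), the two-vertex interfaces of the children of $C$ form a union of $\lambda_C$-classes. Choose a bijection $\{a,b\}\mapsto\{a',b'\}$ from these interfaces to the pairs having the same colors under $\lambda'$, with $\lambda'(a',b')=\lambda_C(a,b)$. The resulting *exchange* at $C$ does two things.

- It places $c'$ on $C^2$ and reads the edges inside $C$ from $c'$.
- For each child $D$ with interface $\{a,b\}$, it replaces $a,b$ by $a',b'$ in every edge, cell and colored pair that meets $W(D)$.

If $C$ is balanced, transposing its two interface vertices gives a substitute. With the induced bijection of interfaces, the exchange reattaches $W(C)$ with its poles swapped. We call this the *twist* of $C$. It is a twist in the sense of Whitney (1933).

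**Lemma 6 (Exchange).** *After an exchange, the cells and Stitch colors of the new graph are the transported ones. In particular, the signature is unchanged.*

**Assembling branches.** The *branch* $B(C)$ is the set $W(C)\cup I(C)$ with its active pairs colored by $c$. Isomorphisms of branches preserve times and cells, by (2).

**Lemma 7 (Branches).** *Suppose all R-configurations of $G$ are separable and all cells of $G$ of time at most $i$ are absorbing. Let $C$ be one of these cells, and let $(C',\iota')$, in any graph, have the same type as $(C,\iota)$. Then $B(C)\cong B(C')$. If $C$ is not chiral, some isomorphism sends $\iota$ to $\iota'$. If $C$ is chiral, no automorphism of $B(C)$ reverses $\iota$.*

For the cells covered by Lemma 7, chirality means being balanced and having no reversing branch automorphism. It therefore depends only on the type. For each chiral type, fix one cell of that type and one ordering of its interface. Transport this ordering by a branch isomorphism to every cell of the same type, in every graph. The resulting *preferred ordering* is well defined. It is preserved by branch isomorphisms and reversed by twisting the cell.

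*Proof of Theorem 4.* Proposition 3 shows that (b) and (c) are equivalent.

Assume (a), and let $H\equiv_{\rm St}G$. Lemma 5(c) matches the roots of $G$ and $H$ by type. Their branches are the connected components, and Lemma 7 makes matched branches isomorphic. Colors record adjacency, so $G\cong H$.

Conversely, suppose some $\mathcal X_R$ is not separable. Take an algebraic isomorphism $\varphi:\mathcal X_R\to\mathcal X'$ that no bijection induces. Corresponding fibers have equal sizes, so we may identify their points. Give each class $\varphi(r)$ the $c$-color of $r$, obtaining a coloring $c'$. Since $\varphi$ preserves intersection numbers, local refinement gives $\varphi(r)$ the $\lambda_R$-color of $r$. Thus $c'$ is a substitute. It is not isomorphic to $A_R$, since an isomorphism would induce $\varphi$.

By Lemma 6, the exchange preserves the signature and changes exactly one entry in the multiset of isomorphism classes of the $A_C$. That multiset is a graph invariant, so (b) fails.

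It remains to treat the case in which all R-configurations are separable but some cell is not absorbing. Choose such a cell $C$ of least time $i$. Lemma 7 applies to its children. By twisting the chiral children we can prescribe their preferred orderings arbitrarily, without changing $A_C$ or the signature. An isomorphism between two of the resulting branches at $C$ restricts to an automorphism of $A_C$ and respects preferred orderings.

We make two choices of preferred orderings.

- If two chiral children share an interface, take one choice in which chiral children with a common interface always agree, and another in which some disagree.
- Otherwise, take two orientations that no automorphism of $A_C$ relates.

In both cases the two branches at $C$ are not isomorphic, while all other branches of time $i$ are untouched. The multisets of isomorphism classes of time-$i$ branches therefore differ. We have found two non-isomorphic graphs that are Stitch-equivalent to $G$, so (b) fails. □

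Exchanges also account for every failure of identification.

**Theorem 8 (The equivalence relation).** *We have $G\equiv_{\rm St}H$ if and only if a graph isomorphic to $H$ arises from $G$ by exchanges, at most one per S- or R-skeleton. If all R-configurations of $G$ are separable, twists suffice. In that case the Stitch signature of $G$ determines its cycle matroid among all graphs.*

Outside $\mathcal C_{\rm SA}$, Stitch may still lose nothing relative to dense refinement. The next theorem gives a condition for this, and it also compares the pair partitions.

**Theorem 9 (Preservation).** *Suppose that for each R-skeleton $R$ of $G$, either the virtual edges of $R$ form a forest, or $\mathcal X_R$ is separable and Schurian. Then for every graph $H$,*

$$G\equiv_{\rm St}H\iff G\equiv_{\rm D}H.$$

*When these hold, two active pairs of $G$ or $H$ have the same Stitch color if and only if they have the same dense color.*

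Theorem 8 is proved in Appendix B and Theorem 9 in Appendix D. The forest condition can be checked in linear time from the SPQR trees, and it places no restriction on the size or symmetry of the skeletons.

## 5 STRUCTURAL COVERAGE

**Corollary 10.** *Suppose every R-configuration of $G$ is separable and each of its two-point fibers is an orbit of its automorphism group. Then (1) holds for every $H$. In particular, $\mathcal C_{\rm SS}\subseteq\mathcal C_{\rm SA}$.*

*Proof.* Every balanced cell has an automorphism swapping its interface, by the hypothesis or by Lemma 5(d). By induction on time no cell is chiral, so every cell is absorbing. □

**Small and planar skeletons.** Let $\mathsf E_{15}$ be the following computational premise: every coherent configuration on at most fifteen points is separable, and the non-Schurian ones have no two-point fiber.

The enumeration on which the Stitch paper bases its thirteen-point premise runs through order fifteen (Klin & Ziv-Av, 2017; Ziv-Av, 2018). It lists three non-Schurian configurations, with fiber sizes $(6,8)$, $(1,6,8)$ and $(15)$. We have not rerun it, and we keep both parts of $\mathsf E_{15}$ as an explicit assumption.

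**Corollary 11.** *If every R-skeleton of $G$ is planar, then (1) holds for every $H$. Under $\mathsf E_{15}$, the same is true if every R-skeleton is planar or has at most fifteen vertices. Fifteen cannot be replaced by sixteen.*

*Proof.* Under $\mathsf E_{15}$, small skeletons satisfy the hypothesis of Corollary 10.

For a planar skeleton $R$, color its vertices and arcs by $c$. A nonedge of the skeleton is a nonedge of $G$ whose pivots all lie in $R$. By induction on rounds, its Stitch color is determined by its dense color in this arc-colored graph. So $\mathcal X_R$ is the coherent closure of that graph. García et al. (2026) prove that dense 2-FWL identifies every vertex- and arc-colored 3-connected planar graph and determines its vertex orbits. A colored graph is identified exactly when its closure is separable (Fuhlbrück et al., 2021, Theorem 2.5). Corollary 10 therefore applies.

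Finally, the rook and Shrikhande graphs are 3-connected, non-isomorphic and densely equivalent, and each has sixteen vertices. □

The Stitch paper records a largest R-skeleton of order fourteen in molpcba, FRANKENSTEIN and Mutagenicity. Under $\mathsf E_{15}$, all logged graphs of these collections now pass the size test.

Theorems 4 and 9 together give an exact statement about the dense algorithm.

**Corollary 12.** *If the virtual edges of each R-skeleton of $G$ form a forest, then dense 2-FWL identifies $G$ if and only if $G\in\mathcal C_{\rm SA}$.*

Appendix F shows that our class is larger than $\mathcal C_{\rm SS}$ and that absorption cannot be omitted.

**Proposition 13.** *Some graph lies in $\mathcal C_{\rm SA}\setminus\mathcal C_{\rm SS}$. Some graph has only separable R-configurations but is identified neither by Stitch nor by dense 2-FWL.*

## 6 A BOUNDARY EXAMPLE AND STITCH-PLUS

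Stitch-Plus enlarges each R-skeleton to a *window* and retains all triples in it. The window includes the neighboring R-skeletons. From each neighboring S-skeleton it includes the two poles and their neighbors on the cycle. Plus also admits endpoint pivots at chords. The Stitch paper leaves open whether Plus always matches dense 2-FWL (its Section 7 and Appendix L).

**Theorem 14.** *There are two graphs on 108 vertices that dense 2-FWL distinguishes and that neither Stitch nor Stitch-Plus distinguishes. Each has one R-skeleton, whose virtual edges form nine disjoint triangles.*

It follows that "forest" in Theorem 9 cannot be replaced by any larger class that is closed under minors and disjoint unions.

*Proof.* **The core.** Let $K$ have vertex set $V=\mathbb F_3^2\times\mathbb F_3$. Join distinct $(x,i)$ and $(y,j)$ if $x=y$, or if $x\ne y$ and $j-i=\det(x,y)$. The degree is ten.

For $x\ne y$, common neighbors over a third point $z$ correspond to solutions of $\det(x-y,z)=j-i$. There are three solutions, and they include $x$ and $y$ exactly when the two vertices are adjacent. Nonadjacent vertices have two further common neighbors, over $x$ and over $y$. Two vertices over the same point have only the third vertex over it in common. Thus $K$ is strongly regular with parameters $(27,10,1,5)$, and in particular it is 3-connected.

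Consider two partitions of $V$ into triangles. The first, $\mathcal P_1$, consists of the sets $\{x\}\times\mathbb F_3$. The second, $\mathcal P_2$, replaces the three triangles over the line $\ell=\{(t,0):t\in\mathbb F_3\}$ by the three triangles $\ell\times\{i\}$.

For either partition, let $\rho(u,v)$ record whether $u,v$ are equal, distinct in one part, adjacent in different parts, or nonadjacent. A vertex outside a triangle has at most one neighbor in it, and counting the 24 edges that leave the triangle shows that it has exactly one. Let $A$ be the adjacency matrix, $B$ the matrix of the partition's equivalence relation, and $J$ the all-ones matrix. Then

$$A^2=5I-4A+5J,\qquad B^2=3B,\qquad AB=BA=B+J.$$

So $\rho$ is stable, with the same intersection numbers for both partitions.

**The graphs.** Build $G_k$ from $K$ as follows. Delete every edge $ab$ inside a part of $\mathcal P_k$. For each deleted edge add a *middle* vertex $m_{ab}=m_{ba}$ and two *outer* vertices $x_{ab},x_{ba}$, and insert the triangles $\{a,m_{ab},x_{ab}\}$ and $\{b,m_{ab},x_{ba}\}$. This gives $27+27+54=108$ vertices.

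By (U), the units are $V$, with skeleton $K$, the S-triangles $\{a,b,m_{ab}\}$, and the inserted triangles. The Plus window $Q$ consists of the core and middle vertices. Hence Plus retains $Q^3$ and the cubes of the inserted triangles.

**The sparse refinements fail.** Put $v^*=v$ for $v\in V$, and let $m_{ab}^*$ be the third vertex of the part containing $a,b$. This identifies $Q$ with two copies of $V$. Color $(u,v)\in Q^2$ by the kinds of $u,v$ and by $\rho(u^*,v^*)$. This coloring determines equality and adjacency. It is stable for pivots in $Q$, with the same tables for both graphs.

Color the remaining active pairs by the kinds of their ends. Each has exactly the three pivots of its inserted triangle, whose messages depend only on these kinds. Each core or middle diagonal has two outer pivots, each adjacent core–middle pair has one, and no other pair in $Q^2$ has any. The extended coloring is therefore jointly stable for Plus and has equal class sizes in $G_1$ and $G_2$.

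Its restriction is also stable for Stitch. The triangles $\{a,b,m_{ab}\}$ contribute two middle pivots to every core diagonal and one to each pair of distinct vertices in a part. All pairs involving a middle vertex have the same local pattern for given kinds.

**Dense refinement succeeds.** Core, middle and outer vertices have degrees 12, 4 and 2. For $x_{ab}$, the vertex $a$ is its core neighbor, and $b$ is the other core neighbor of its middle neighbor. Write $x_{ab}\sim x_{a'b'}$ if $aa'$ and $bb'$ are both edges of $G_k$. This relation is built from adjacency and degrees by compositions and Boolean operations. The dense signature therefore determines whether every $\sim$-edge lies in a $\sim$-triangle.

In $G_1$ it does. We have $b=s(a)$ for an automorphism $s:(x,i)\mapsto(x,i\pm1)$ of $K$. Since $b$ has only one neighbor in the part of $a'$, also $b'=s(a')$. The common neighbor $a''$ of $a,a'$ lies in a third part, and $x_{a''s(a'')}$ completes the triangle.

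In $G_2$, take

$$a=((0,1),0),\quad b=((0,1),1),\quad a'=((0,2),0),\quad b'=((0,2),1).$$

Then $x_{ab}\sim x_{a'b'}$. The only common neighbor of $a,a'$ in $K$ is $((0,0),0)$, and that of $b,b'$ is $((0,0),1)$. These lie in different parts of $\mathcal P_2$, so no triangle exists. □

The window sees each virtual edge as an unordered pair. The distinction requires ordered pairs, and the vertices representing them lie one hop further out.

## 7 RELATED WORK AND LIMITATIONS

Co-Sparsify restricts three-vertex interactions to blocks (Chen et al., 2026a). DA-2-FWL restricts them to SPQR pieces and establishes dense equivalence for graphs without R-skeletons (Chen et al., 2026b). The Stitch paper is the closest predecessor of this work. We borrow its cycle scan, its weighted counting of pieces, and its idea of decoding a piece through a deletion process with at most two boundary vertices. Its deletion process breaks long cycles and serves only as a certificate for a separate traversal. Our peeling removes whole pieces and is itself the traversal, which is why Schurity can be dropped.

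For dense refinement, Kiefer et al. (2019) and Kiefer & Neuen (2022) reduce identification in a minor-closed class to identification and vertex-orbit determination on all its colored 3-connected members. García et al. (2026) verify these conditions for planar graphs, and the planar case of Corollary 11 rests on their preprint. Those reductions give sufficient conditions for a class. Theorem 4 gives a necessary and sufficient condition for an individual graph and the sparse algorithm. On a single 3-connected graph it reduces to the criterion of Fuhlbrück et al. (2021).

The ingredients of our examples are known. Appendix F uses the parity gadgets of Cai et al. (1992), arranged as a multipede (Gurevich & Shelah, 1996). Fuhlbrück et al. (2021) study separability of such configurations. The core in Section 6 is the point graph of the generalized quadrangle $GQ(2,4)$, and its two spreads give the known pair of distance-regular triple covers of $K_9$ (Brouwer et al., 1989).

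We give no efficient test for separability and no bound on the number of rounds. Theorem 9 is a sufficient condition and does not characterize preservation for individual graphs. The fifteen-vertex certificate depends on $\mathsf E_{15}$, and no other result does. All statements concern exact refinement, not trained networks.

## 8 CONCLUSION

Stitch can miss a replacement of one colored piece by a locally equivalent piece, including a twist at a balanced interface, and these exchanges generate everything it misses. This yields the exact class of graphs it identifies. Acyclic virtual edges ensure that dense refinement misses the same exchanges. With disjoint triangles dense refinement can see more, even than the one-hop extension. A structural characterization of the individual graphs at which Stitch preserves all dense distinctions remains open.

## A RECOVERING CELLS FROM SPARSE COLORS

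We prove Lemma 5. By induction on rounds, $c(a,b)$ determines $c(b,a)$. For $a\ne b$, it also determines whether $ab$ is a link, since this holds exactly when $a$ is a pivot. The color of a link determines the diagonal colors of its ends.

### A.1 The cycle scan

Let $at$ be a chord of a long cycle $S$, and let $b$ be a neighbor of $t$ on $S$. Suppose $a',t',b'$ are chosen likewise on $S'$, with

$$c(a,t)=c(a',t'),\qquad c(a,b)=c(a',b'),\qquad c(b,t)=c(b',t').$$

We claim that a $c$-preserving bijection $S\to S'$ sends $(a,t,b)$ to $(a',t',b')$.

Number the cycle so that $v_{-1}=b$ and $v_0=t$. At a chord $(a,v_i)$, exactly two messages have a link as second entry, those of $v_{i-1}$ and $v_{i+1}$. If the color of the chord and one of these messages agree with their primed counterparts, so does the other message.

Apply this from $i=0$ in both directions. At each step, the message of the vertex just left is known from the previous step by transposition. Each scan ends when $av_i$ is a link, which happens at the same index on both cycles. We obtain a cycle isomorphism preserving the colors of links and hence of diagonals. Chords are nonedges and have all their pivots on the cycle, so induction on rounds shows that their colors are preserved too.

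### A.2 Full multisets and times

For a chord, the common active neighbors are the vertices of its cycle. Given two chords of equal color, choose neighbors $b,b'$ with equal messages. The scan then shows that the full multisets agree.

For a link $ab$, the units containing it are disjoint outside $\{a,b\}$. The vertices $a,b$ and all vertices of the units that are not long cycles are pivots, recognized by having no chord in their message. Each long cycle through $ab$ supplies exactly one pivot $t$ for which $at$ is a chord. By the scan, this message and $c(a,b)$ determine the contribution of the entire cycle.

At a diagonal $(a,a)$, only the chords $at$ are missing. For such a chord, exactly two links $ab$ satisfy $t\in N[b]$, namely the two edges of its cycle at $a$. So we sum the chord colors $c(a,t)$ in the full multisets of all links $ab$ and divide by two. This gives the full multiset in every case. In particular, the color of any active pair determines both diagonal colors.

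Now suppose that diagonal colors determine membership in $L_i$. A vertex $v\in L_i$ is private exactly when

$$|N[v]\cap N[w]\cap L_i|=|N[v]\cap L_i|\quad\text{for all }w\in N[v]\cap L_i.$$

The full multisets determine this condition. For private $v$, they next determine the number of nonprivate vertices in $N[v]\cap L_i$. If there are two, say $a,b$, the full multiset at $(v,a)$ shows whether $ab$ is a link. Thus $c(v,v)$ determines membership in $L_{i+1}$. This proves (a).

### A.3 Local colors

Write $X=X(C)$ and $I=I(C)$. If $C$ owns $\{a,b\}$, then by (2) it consists of the $t\in N[a]\cap N[b]$ with $\tau(t)\ge\min(\tau(a),\tau(b))$. Equality holds exactly on $X$. So $c(a,b)$ determines the messages through $X$ and through $I$ separately.

Define $\kappa_C(a,b)=c(a,b)$ for owned pairs. For $a,b\in I$, define

$$\kappa_C(a,b)=\big(c(a,b),\{\!\{(c(a,x),c(x,b)):x\in X\}\!\}\big).$$

Let $x\in X$ and $u\in I$, and let $\bar u$ be the other interface vertex if there is one. The color $c(x,u)$ determines $c(u,u)$, $c(\bar u,u)$, $c(x,\bar u)$ and $\{\!\{c(y,u):y\in X\}\!\}$. Each $c(y,u)$ in turn determines $c(y,\bar u)$. Hence $c(x,u)$ determines the whole table of $\kappa_C$ on $I^2$, ordered with $u$ first.

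It follows that $\kappa$ is stable for dense refinement inside cells, jointly over all cells:

- A pair in $X^2$ has only $c$-colors in its messages.
- A pair with one end in $I$ also needs the table, which its color determines.
- A pair $(u,v)\in I^2$ has its messages through $X$ listed in its color, and any one of them determines the table.

Therefore $\kappa_C$ determines $\lambda_C$, which proves (b).

### A.4 Children and nonrigid cells

Let $p$ be a vertex or an ordered link. A vertex $x$ lies in the interior of a cell with interface $p$ exactly when three conditions hold: it is active with all entries of $p$, it is deleted before them, and its cell has an interface of the same size as $p$. By (a) and (b), these conditions are read from the message of $x$ in the full multiset of $p$.

For such an $x$ with cell $D$, the message determines $\lambda_D(p_1,x)$, and hence $\lambda_D(p)$ and $|X(D)|$. Counting messages with weight $1/|X(D)|$ counts the cells of each type. The same weights applied to diagonal colors count the roots. This proves (c).

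For (d), one-vertex cells are immediate. Otherwise, a diagonal entry can be extended to equally colored off-diagonal entries by matching messages, so assume $a\ne b$. If $|C|\le3$, the message of the remaining vertex, if any, gives the isomorphism.

If $C$ is a long cycle, then $C'$ contains a chord and is one too. For a chord $ab$, apply the scan with neighbors of $b$ and $b'$ that have equal messages. For a link $ab$, apply it to the unique $t\in C$ such that $at$ is a chord and $tb$ is a link. □

## B EXCHANGES

We use the following published facts.

**(K)** Dense colors determine whether a vertex is a cut vertex and whether two vertices share a block (Kiefer et al., 2019, Section 4). In 2-connected graphs, they determine whether a pair is a separator (Kiefer & Neuen, 2022, Section 5).

In particular, a graph densely equivalent to a 3-connected graph is 3-connected. A graph densely equivalent to a cycle is connected and 2-regular, so it is a cycle.

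### B.1 Proof of Lemma 6

Let $H$ be the new graph and $\tilde c$ the transported coloring.

**Units.** The transported cells form a tree decomposition of $H$ on the same forest. Containments between cells are unchanged. Each shared pair keeps its adjacency and the list of cells containing it, although it may have moved inside $C$. All skeletons other than that of $C$ are therefore carried over isomorphically.

The skeleton of $C$ consists of its edges, its two-vertex child interfaces, and possibly $I(C)$. This is a union of $\lambda_C$-classes, and the new skeleton is the union of the corresponding $\lambda'$-classes. The two skeletons are thus densely equivalent. By (K), both are cycles or both are 3-connected. By (U), the transported units are the units of $H$. The links of $H$ are exactly the pairs to which $\tilde c$ gives link colors.

**Messages.** We show that every active pair of $H$ has the full multiset that its $\tilde c$-color has in $G$.

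First consider a pair not contained in $C$. If it meets $W(D)$ for a child $D$, all its common active neighbors lie in $B(D)$, which was moved isomorphically. Otherwise it has no common active neighbor in $W(C)$, and nothing has changed.

Next consider distinct $u,v\in C$. Compare this pair with the old pair from which it came if it is a child interface, with itself if it is $I(C)$, and otherwise with any old pair of the same local color. The messages through $C$ agree because the local colors agree. All other messages come from other cells containing the pair, and these were carried along.

Finally, consider $(u,u)$ with $u\in C$. Messages through $C$ agree because $\lambda'(u,u)=\lambda_C(u,u)$. Messages from outside $B(C)$ and from child branches with interface $\{u\}$ are unchanged. For the rest, let $\mu(u,w)$ be the multiset of colors $c(u,t)$, where $t\in N[u]\cap W(D)$ and $D$ ranges over the cells with interface $\{u,w\}$. Then

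$$\mu(u,w)=\sum_{D:\,I(D)=\{u,w\}}\ \sum_{x\in X(D)}\big(\{\!\{c(u,x)\}\!\}+\mu(u,x)\big).$$

The type of $(D,(u,w))$ determines $\{\!\{c(u,x):x\in X(D)\}\!\}$. By Lemma 5(c) and induction on time, $c(u,w)$ therefore determines $\mu(u,w)$. The multisets $\{\!\{\lambda'(u,w)\}\!\}_{w\in C}$ and $\{\!\{\lambda_C(u,w)\}\!\}_{w\in C}$ agree, so the remaining contributions agree too.

The selected messages are a color-determined part of the full multiset, and $\tilde c$ records equality and adjacency correctly. Induction on rounds gives $c_H=\tilde c$. The color histogram is unchanged by construction. Times are determined by colors, so (2) shows that the cells of $H$ are the transported cells. □

### B.2 Proof of Theorem 8

Lemma 6 gives one direction. For the other, match the roots of $G$ and $H$ by type and process the cells in decreasing order of time. We maintain a bijection $f$ between the processed interiors. When $C$ is reached, it has a partner $C'$ such that $(C,\iota)$ and $(C',f\iota)$ have the same type.

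Extend $f$ to $X(C)\to X(C')$, preserving diagonal local colors. If $|C|\le2$, this is already an isomorphism $A_C\to A_{C'}$. Otherwise the pullback of $A_{C'}$ is a substitute, and the exchange makes $f$ an isomorphism. Previously processed cells are unaffected. Lemma 5(c) now matches the children by type. At the end, $f$ preserves all active pairs and their colors, so it is a graph isomorphism.

Under separability, Lemma 5(d) and the equality of types give an isomorphism $g:A_C\to A_{C'}$ at every step. If $g\iota=f\iota$, extend $f$ by $g$. Otherwise $C$ is balanced, so we twist it and then extend $f$ by $g$ on $X(C)$. Whitney twists preserve the cycle matroid. □

## C ASSEMBLING BRANCHES

We prove Lemma 7 by induction on the time of $C$. Preferred orderings are then available for all chiral types of smaller time.

Separability or Lemma 5(d) gives an isomorphism $f:A_C\to A_{C'}$. By Lemma 5(c), for each ordering $p$ of a vertex or link owned by $C$, the children at $p$ and at $f(p)$ have the same multiset of types.

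Let $\omega$ be the set of preferred orderings of the chiral children of $C$. Let $\omega'$ be the corresponding set for $C'$. Both $\omega$ and $f^{-1}\omega'$ are orientations at $C$. Since $C$ is absorbing, we may compose $f$ with an automorphism of $A_C$ so that $f\omega=\omega'$.

Any such $f$ extends to the branches. Pair the children at each interface by type. For a nonchiral child, induction supplies a branch isomorphism agreeing with $f$ on the interface. For a chiral child, any branch isomorphism sends the preferred ordering to the preferred ordering, so it agrees with $f$ as well. Every active pair of $B(C)$ lies in $C$ or in a child branch. The union of these maps is therefore an isomorphism $B(C)\to B(C')$.

It remains to control the interface.

- If $C$ is not balanced, preservation of local colors forces $f\iota=\iota'$.
- If $C$ is balanced and not chiral, some automorphism swaps its interface and fixes an orientation. By absorption, a conjugate swaps the interface and fixes $\omega$. Composing with this conjugate when necessary gives $f\iota=\iota'$.
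- If $C$ is chiral, every automorphism of $B(C)$ restricts to an automorphism of $A_C$ fixing $\omega$. It cannot swap the interface. □

## D PRESERVING DENSE COLORS

We prove Theorem 9. By Proposition 3, we may assume $G\equiv_{\rm St}H$, and it suffices to construct a jointly stable dense coloring of the two graphs that agrees with $c$ on active pairs.

### D.1 Colors on ports

A *joint* is a single vertex or a two-vertex interface. Join each joint to its owner and to all cells having it as interface. This gives a forest $T$ with one tree per component. A *port* of a cell is an ordering of an adjacent joint, and $\bar p$ is the reverse of $p$. By Lemma 5, the colors $\lambda_C$ determine which vertices and pairs are ports.

We construct colorings $\pi_C$ of the ordered pairs of ports with the following properties, jointly for all cells of $G$ and $H$.

- **(P1)** $\pi_C(p,q)$ determines $\pi_C(q,p)$, $\pi_C(\bar p,q)$, the lengths of $p,q$, and all $\lambda_C(p_i,q_j)$. It also determines the multiset of $(\pi_C(p,r),\pi_C(r,q))$ over the ports $r$.
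- **(P2)** $\lambda_C(p)$ determines $\pi_C(p,p)$.
- **(P3)** For $x\in X(C)$ and $v\in C$, the color $\lambda_C(x,v)$ determines $\pi_C(x,p_v)$. Here $p_v=(v)$ if $v\in X(C)$, and otherwise $p_v$ is the ordering of $I(C)$ beginning with $v$.

Group the cells by their local histograms. By Lemma 5(b), each group contains a cell of $G$. We use one construction per group.

Suppose that cell is not an R-skeleton, or is separable and Schurian. Then every equality of local colors in the group is realized by an isomorphism. Let $\pi_C(p,q)$ be the isomorphism class of $(A_C,p,q)$. All three properties follow.

Otherwise its two-vertex child interfaces form a forest. Repeatedly delete all edges of this forest that have a leaf as an end. Each round is defined by local colors, so the same process exhausts the child interfaces of every cell in the group. Give each port a tag and an anchor $\alpha(p)\in C$:

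| Port | Tag | Anchor |
|---|---|---|
| $(v)$ | vertex | $v$ |
| $(a,b)$ ordering $I(C)$ | interface | $a$ |
| child interface $(a,b)$, with $a$ a leaf when it is deleted | out | $a$ |
| any other child interface $(a,b)$ | in | $b$ |

A vertex is a leaf end of at most one deleted edge, so a port is determined by its tag and anchor. The color $\lambda_C(v,v)$ determines the tags available at $v$. For each tag of a two-vertex port, the other entry is a partial function $h$ of the anchor, and the graph of $h$ is a union of local color classes. Thus $\lambda_C(u,v)$ determines $\lambda_C(h(u),v)$, by reading the unique message whose first entry belongs to the graph of $h$.

Put

$$\pi_C(p,q)=\big({\rm tag}(p),{\rm tag}(q),\lambda_C(\alpha(p),\alpha(q))\big).$$

Stability of $\lambda_C$ gives the multiset in (P1). Reversal either keeps the anchor or applies $h$, as determined by the tag and the anchor's color. The remaining parts of (P1), as well as (P2) and (P3), now follow from the preceding paragraph.

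We need two matching facts.

**Cells.** If $\pi_C(p,q)=\pi_{C'}(p',q')$, there is a bijection of ports that preserves $(\pi(p,r),\pi(r,q))$ and commutes with reversal. Indeed, by (P1) corresponding message classes have equal sizes, and reversal permutes the classes in the same way on both sides. For two classes interchanged by reversal, match one and transport the matching to the other. A class fixed by reversal consists of one-vertex ports or splits into reverse pairs, and can be matched accordingly. The bijection sends $p,q$ to $p',q'$, since equality is recorded.

**Joints.** The color $c(p)$ determines the multiset of $\pi_C(p,p)$ over all cells adjacent to the joint $p$. This follows from Lemma 5(b,c) and (P2).

### D.2 Colors on paths

For $u,v$ in one component, write their path in $T$ as

$$u=p_0,\ C_1,\ p_1,\ \dots,\ C_k,\ p_k=v.$$

Put $(u,v)\approx(u',v')$ if $c(u,u)=c(u',u')$, the paths have equal length, and their joints can be ordered so that

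$$\pi_{C_i}(p_{i-1},p_i)=\pi_{C_i'}(p'_{i-1},p'_i)\quad\text{for all }i.$$

By (P1), simultaneous reversal of corresponding joints preserves these equalities. So $\approx$ is an equivalence relation.

Such a matching of paths extends to an isomorphism $\Phi$ of the two trees. At a path cell, use the cell fact with its two path ports. At a matched joint, use the joint fact, remove the cells already matched, and pair the rest. At a newly matched cell entered through $p$, use the cell fact with $(p,p)$. Since $T$ is a forest, no conflict arises. The induced bijection of vertices satisfies

$$(u,w)\approx(u',\Phi w),\qquad (w,v)\approx(\Phi w,v') \tag{3}$$

for every $w$ in the component. It also preserves diagonal Stitch colors.

We next check that $\approx$ agrees with $c$ on active pairs. For diagonals this is the definition. Let $(u,v)$ be active with $u\neq v$. By transposition, assume $\tau(u)\le\tau(v)$. Its path starts with the cell $C$ deleting $u$, and every later joint contains $v$. By (P1), a matching of paths preserves equalities between entries of consecutive ports. Thus $(u,v)\approx(u',v')$ implies that $v'$ lies in the first primed cell and that $c(u,v)=c(u',v')$. In particular, $\approx$ preserves adjacency.

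Conversely, suppose $c(u,v)=c(u',v')$. Lemma 5(b) and (P3) match the one-cell paths from $u$ to $p_v$ and from $u'$ to $p_{v'}$. Extend this matching to $\Phi$ as above. Tracking the entry $v$ through the successive joints gives $\Phi v=v'$. Hence $(u,v)\approx(u',v')$.

Finally, color pairs in a common component by their $\approx$-class. Color all other pairs $(u,v)$ by $(c(u,u),c(v,v))$. This coloring determines equality and adjacency, and it is jointly stable for dense refinement.

- For a pair inside one component, (3) matches the pivots in that component.
- For a pair meeting two components, use the bijections obtained from its two diagonal pairs.
- In both cases, the remaining pivots are matched by subtracting these components from the equal diagonal histograms of $G$ and $H$.

Equal Stitch colors therefore imply equal dense colors. Unless both graphs are empty, they share a diagonal Stitch color and hence a dense color. A single dense color determines the dense signature, so $G\equiv_{\rm D}H$. □

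## E DENSE COLORS DETERMINE THE SELECTOR

We prove Proposition 3. Call a set or binary relation *readable* if dense colors determine membership in it. Readability is preserved by Boolean operations, compositions with counting, and transitive closure. Dense colors also determine the dense colors of any graph whose vertex and edge sets are readable.

For distinct $a,b$ in a block, the vertices of that block are those sharing a block with both. By (K) and induction on rounds, $d(a,b)$ determines the colors of $(a,b)$, $(a,a)$ and $(b,b)$ computed in the block alone. So separation pairs of blocks are readable.

These separation pairs are the virtual pairs and the chords. Add them all as edges to obtain $G^*$. By (U), this graph has the same units and no chords. The chords of $G$ are therefore readable, as the separation pairs of its blocks that cease to be such in $G^*$.

Assume inductively that $L_i$ is readable, together with the relation "$x$ was deleted before time $i$ and its cell contains $y$". Let $G_i$ be the subgraph of $G^*$ induced by $L_i$, with all surviving two-vertex interfaces added as edges. This graph is readable. By (U), its units are the maximal cliques of $\Gamma_i$, and each induces a complete or 3-connected graph. The nonprivate vertices are thus the cut vertices and the members of separation pairs of blocks. They are readable.

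A component $Y$ of the subgraph of $G_i$ induced by the private vertices lies in one maximal clique $C$. Since $C$ induces a complete or 3-connected graph, $Y$ has at most two outside neighbors exactly when $|I(C)|\le2$. In that case $Y=X(C)$ and its outside neighborhood is $I(C)$. We can also test whether $I(C)$ is a chord. The next peeling step is therefore readable.

A pair is active exactly when one end lies in the cell deleting the other. So active pairs and links are readable. These relations select the Stitch messages from the dense ones, and induction on rounds shows that $d$ determines $c$. □

## F SEPARABLE CONFIGURATIONS WITHOUT SYMMETRY

We prove Proposition 13. Construct a graph $M$ with nineteen vertex classes:

- For $i\in\mathbb Z_8$, the class $Y_i$ consists of the two maps $\{i\}\to\mathbb F_2$.
- For $j\in\mathbb Z_8$, the class $Z_j$ consists of the four maps $\{j,j+1,j+3\}\to\mathbb F_2$ with sum zero.
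- Three apex vertices form singleton classes. We regard them as maps with empty domain.

Join each vertex of $Z_j$ to its three one-point restrictions, and join each apex to every other vertex. The apexes make $M$ 3-connected.

**The closure.** Let $\theta(u,v)$ record the classes of $u,v$ and the sum $u+v$ on their common domain. Dense refinement of the class-colored graph determines $\theta$, using equality, adjacency and common neighbors in each $Y_i$.

The coloring $\theta$ is stable. To see this, count the pivots in one class with prescribed colors toward $u$ and $v$. If the class is that of $u$ or $v$, one prescription fixes the pivot, and $\theta(u,v)$ determines whether the other holds. Otherwise each prescription concerns at most one coordinate, because distinct translates of $\{0,1,3\}$ in $\mathbb Z_8$ share at most one point. Two different coordinates can be prescribed independently. For a repeated coordinate, $\theta(u,v)$ decides consistency. Thus $\theta$ is the coherent closure, and its fibers are the nineteen classes.

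**Rigidity and separability.** The linear map $(f_i)_i\mapsto(f_j+f_{j+1}+f_{j+3})_j$ on $\mathbb F_2^8$ is invertible, since $1+x+x^3$ is a unit modulo $x^8-1=(x+1)^8$. A class-preserving automorphism of $M$ flips a set of classes $Y_i$ whose indicator lies in the kernel. It is therefore trivial, and $\theta$ is not Schurian.

In any densely equivalent colored graph, each class $Z_j$ represents four binary words of length three at pairwise distance two. These are all even or all odd. By invertibility, suitable flips of the $Y_i$ make all eight classes even. So the colored graph is identified, and $\theta$ is separable by Fuhlbrück et al. (2021, Theorem 2.5).

**The two graphs.** Encode the classes by attaching $k$ pendant leaves to every vertex of the $k$-th class. Let $F_1$ be the result for one copy of $M$. Let $F_2$ be the result for two copies glued along $Y_0$, with the leaves attached after gluing.

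In both graphs, Stitch reads the classes from the leaf counts. Conversely, use $\theta$ on every copy and color the pairs involving a leaf by their direction and attachment class. This coloring is stable for Stitch. Hence every R-configuration is exactly $\theta$.

In $F_1$, the pendant edges are peeled first and $M$ is the root. No cell is balanced, so $F_1\in\mathcal C_{\rm SA}\setminus\mathcal C_{\rm SS}$.

In $F_2$, the two copies of $M$ are cells with the common interface $Y_0$. Both are balanced and have trivial automorphism group, so both are chiral. Their parent is not absorbing, and Stitch does not identify $F_2$. Each R-skeleton has a single virtual edge, so by Corollary 12 dense 2-FWL does not identify it either. □
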